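# Which Nonconvex Penalties Are Tractable in Positive Definite Covariance Estimation? A Dichotomy Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

*Abstract*—Algorithms for positive definite covariance estimation with a nonconvex penalty are known to reach stationary points. This work studies how close any polynomial-time algorithm can come to the estimator itself. Our lower bounds concern worst-case inputs and assume the randomized exponential time hypothesis. For concave penalties that grow at most like a power less than one, a constant-factor approximation of the objective is possible if and only if the penalty has finite slope at zero. For the $\ell_q$ penalties, $0\le q<1$, the best factor is polynomial in the dimension $d$. For $\ell_0$ it lies between $d^{1/6-o(1)}$ and $O(d^{1/5})$. We also consider recovering a covariance matrix with $O(d)$ nonzero entries from an entrywise accurate observation. In polynomial time, a positive definite estimate as accurate as thresholding needs $d^{5/4-o(1)}$ nonzero entries, and $O(d^{4/3})$ suffice. For sketched measurements with an arbitrary sketching matrix, the approximation threshold for $\ell_q$ is $d^{2(1-q)-o(1)}$.

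## I. INTRODUCTION

An estimate of a large covariance matrix is often required to be accurate, sparse and positive definite. Thresholding gives the first two properties [2, 3], but its output may be indefinite. The estimators in [4, 5] therefore add an eigenvalue constraint to a penalized least squares problem. Wen, Yang, Liu and Qiu [1] extended this formulation to general nonconvex penalties and to sketched measurements. They proved that their alternating direction method converges to a stationary point of a relaxed problem, and that, under suitable conditions, some local minimizer has the optimal statistical rate. Global search has recently been proposed for related objectives [6].

These results leave open whether a solution of nearly optimal objective value can be found efficiently, and how the answer depends on the penalty. Sparse regression is known to be hard in several senses [7–11], but its difficulty comes from the design matrix. In the covariance problem the design is the identity, and without the eigenvalue constraint the problem is solved entry by entry. The hardness results for semidefinite decompositions in [12] concern rank. We know of no earlier inapproximability result for the estimators of [1].

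This work gives the following answers. All lower bounds assume the randomized exponential time hypothesis (ETH).

1. Among concave penalties of growth $O(t^\gamma)$ with $\gamma<1$, a constant-factor approximation exists exactly when the slope at zero is finite. For the $\ell_q$ penalty, $0\le q<1$, the best factor lies between $d^{(1-q)^3/6-o(1)}$ and $O(d^{(1-q)/(5-2q)})$.
2. The obstruction is not tied to a particular objective. Suppose that the truth has $O(d)$ nonzero entries and is observed with bounded entrywise error. An efficient estimator that is positive semidefinite and as accurate as thresholding must report $d^{5/4-o(1)}$ nonzero entries on some inputs. We give one that reports $O(d^{4/3})$.
3. For the sketched $\ell_q$ problem with an arbitrary sketching matrix, the exponent of the best factor is exactly $2(1-q)$.

The exponents in the first two results do not match. Moreover, the hard inputs, although positive definite, are worst-case matrices. We do not claim hardness for typical sample covariances of independent observations.

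The lower bounds rest on a new construction of linear systems in $N$ unknowns. These systems either have a solution with $N^{\delta}$ nonzero entries, or force every approximate solution to spread over $N^{1-\delta}$ entries. The classical reductions [7–9] give subpolynomial gaps. Our application needs a nearly linear gap, a sparse coefficient matrix and robustness to residuals at the same time.

Section II formulates the problems. Section III presents the approximation algorithm, and Section IV the lower bounds. Section V treats sketching, and Section VI concludes. Proofs are in the appendices.

*Notation.* $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the Frobenius and spectral norms, and $\|\cdot\|_2$ is the Euclidean norm for vectors. $\|\cdot\|_1$ is always the sum of the absolute values of all entries. $\mathbf X\succeq\mathbf Y$ means that $\mathbf X-\mathbf Y$ is positive semidefinite. For $\theta>0$, let
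$$\Psi_\theta(\mathbf x)=\sum_j\min(|x_j|,\theta).$$
This function is subadditive. We use the convention $|0|^0=0$.

## II. BACKGROUND

*A. Positive Definite Estimators*

Given a symmetric matrix $\mathbf R$ and $\lambda,\varepsilon>0$, the *covariance program* is
$$\min_{\mathbf X\succeq\varepsilon\mathbf I}\ F(\mathbf X)=\frac12\|\mathbf X-\mathbf R\|_F^2+g_\lambda(\mathbf X),\qquad g_\lambda(\mathbf X)=\lambda^2\sum_{i\ne j}g(|X_{ij}|/\lambda).\tag{1}$$
In the *correlation program*, $\mathbf R$ has unit diagonal, $\varepsilon\le1/2$, and $\mathbf X$ must also have unit diagonal. The correlation program is problem (6) of [1], and (1) is problem (22) of [1] without compression. We write $F^*$ for the optimal value.

A penalty $g:[0,\infty)\to[0,\infty)$ is *admissible* if it is nondecreasing, concave and efficiently computable, with
$$g(0)=0,\qquad g(1)=1,\qquad g(t)=O(t^\gamma)\ \text{ as }t\to\infty\text{ for some }0\le\gamma<1.$$
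The normalization $g(1)=1$ affects approximation factors only by constants. The SCAD penalty, the hard-thresholding penalty $1-(1-t)_+^2$ and the $\ell_q$ penalties $t^q$, $0\le q<1$, are admissible. Define
$$\rho(L)=L\,g(1/L),\qquad L\ge1.$$
This function is nondecreasing and tends to the slope $g'(0+)\in[1,\infty]$.

*B. Computational Model*

An algorithm has *factor* $\alpha$ if it runs in randomized polynomial time and, with probability at least $1/2$, returns a feasible $\mathbf X$ with $F(\mathbf X)\le\alpha F^*$. Inputs and outputs are rational. In the upper bounds we suppress the arbitrarily small additive error incurred in solving convex programs numerically.

By ETH we mean the randomized form of the hypothesis of [13]: for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

## III. AN APPROXIMATION ALGORITHM FOR GENERAL PENALTIES

Rescale so that $\lambda=1$, and fix $L\ge1$. Call an off-diagonal position *large* if $|R_{ij}|>1$, and *small* otherwise. Let $V$ be the set of rows containing a large position. Outside $V\times V$, the output has zero off-diagonal entries and diagonal entries $\max(R_{ii},\varepsilon)$. On $V\times V$ it is computed in three steps.

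*Relaxation.* Let $\tilde{\mathbf X}$ minimize the convex function
$$\frac12\|\mathbf X-\mathbf R\|_F^2+\sum_{(i,j)\text{ small}}|X_{ij}|\tag{2}$$
over the feasible matrices on $V$. Put $m_i=\sum_{j:(i,j)\text{ small}}|\tilde X_{ij}|$, and call row $i$ *light* if $m_i\le d/L$.

*Rounding.* Consider each small position $i<j$ for which both rows are light and $|\tilde X_{ij}|<1/L$. Independently replace its entry by $\operatorname{sign}(\tilde X_{ij})/L$ with probability $L|\tilde X_{ij}|$, and by zero otherwise. Preserve symmetry, and denote the result by $\tilde{\mathbf X}+\mathbf W$. This is entrywise sampling in the manner of [14].

*Diagonal correction.* Put $\beta^2=1+\sqrt d\,L^{-3/2}$. Let $v_i=m_i/L$ for light rows and $v_i=0$ for the others. With $\boldsymbol\Delta=\operatorname{diag}(\beta+v_i/\beta)$, return
$$\hat{\mathbf X}=\tilde{\mathbf X}+\mathbf W+\mathbf D,\qquad \mathbf D=\|\boldsymbol\Delta^{-1/2}\mathbf W\boldsymbol\Delta^{-1/2}\|_2\,\boldsymbol\Delta .\tag{3}$$
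Since $\mathbf W+\mathbf D\succeq0$, the eigenvalue constraint holds. For the correlation program, a final diagonal rescaling of $\hat{\mathbf X}-\varepsilon\mathbf I$ restores the prescribed diagonal.

**Theorem 1.** Let $g$ be admissible. With probability at least $1/2$,
$$g_\lambda(\hat{\mathbf X})\le C\rho(L)F^*,\qquad \|\hat{\mathbf X}-\mathbf R\|_F^2\le C\big(1+\sqrt d\,L^{-3/2}\big)F^*.\tag{4}$$
Here $C$ is absolute for the covariance program, and depends only on an upper bound for $\|\mathbf R\|_2$ for the correlation program. For the $\ell_q$ penalty, the choice $L=d^{1/(5-2q)}$ gives the factor $O(d^{(1-q)/(5-2q)})$.

If $g'(0+)<\infty$, the relaxation step alone has factor $O(g'(0+))$ for both programs, with no condition on $\|\mathbf R\|_2$.

*Proof:* See Appendix A.

## IV. COMPUTATIONAL LIMITS

**Theorem 2.** Assume ETH, and consider either the covariance or the correlation program.

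(i) For an admissible penalty, an algorithm with constant factor exists if and only if $g'(0+)<\infty$.

(ii) For the $\ell_q$ penalty, $0\le q<1$, and any $\delta>0$, no algorithm has factor $d^{(1-q)^3/6-\delta}$.

The lower bounds hold for positive definite $\mathbf R$. For the correlation program they hold even when $\|\mathbf R\|_2\le3$.

*Proof:* See Appendix C.

After suitable scaling, the hard-thresholding penalty and the $\ell_0$ penalty yield the same thresholding rule. By Theorem 2, the eigenvalue constraint separates them: the first admits a constant factor, and the second does not admit the factor $d^{1/6-\delta}$. The theorem applies to any polynomial-time combination of initialization, continuation and local iterations.

The next result does not refer to a penalty. In the *recovery problem*, we are given $\lambda$ and a symmetric $\mathbf R$ such that
$$\max_{i,j}|R_{ij}-\Sigma^0_{ij}|\le\lambda,\tag{5}$$
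where the unknown $\boldsymbol\Sigma^0\succeq0$ has at most $d$ nonzero off-diagonal entries. For $n\ge\log d$ sub-Gaussian observations, the sample covariance satisfies (5) with high probability for $\lambda$ of order $\sqrt{\log d/n}$. The Frobenius bounds in [1, 4] are derived from such an entrywise bound.

Thresholding has squared error $O(\lambda^2d)$. The exact $\ell_0$ solution for the thresholded input has the same order of error, is positive definite, and has $O(d)$ nonzero entries. Efficient algorithms need polynomially more entries.

**Theorem 3.** Let $\ell,e\ge0$ be fixed. Consider algorithms for the recovery problem that, with probability at least $1/2$, return $\hat{\boldsymbol\Sigma}\succeq0$ with $O(d^{1+\ell})$ nonzero entries and
$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^0\|_F^2=O(\lambda^2d^{1+e}).$$

(i) If $\frac32\ell+e\ge\frac12$, there is such an algorithm that runs in polynomial time and has positive definite output.

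(ii) If $2\ell+e<\frac12$, then under ETH no such algorithm runs in polynomial time.

*Proof:* See Appendix C.

Taking $e=0$ gives the exponents $4/3$ and $5/4$ stated in the introduction.

## V. EXTENSION TO COVARIANCE SKETCHING

Given $\mathbf A\in\mathbb R^{m\times d}$ with $m<d$ and a sketch $\mathbf Y$, the sketched $\ell_q$ estimator of [1] solves
$$\min_{\mathbf X\succeq\varepsilon\mathbf I}\ \frac12\|\mathbf Y-\mathbf A\mathbf X\mathbf A^T\|_F^2+\lambda^{2-q}\sum_{i\ne j}|X_{ij}|^q .\tag{6}$$
Since the objective need not be coercive, we restrict $\mathbf X$ to a Frobenius ball whose radius is given in binary.

**Theorem 4.** Let $0\le q<1$. Problem (6) has an algorithm with factor $2d^{2(1-q)}$ that solves only $\ell_1$-constrained convex programs. Under ETH, for any $\delta>0$, no algorithm has factor $d^{2(1-q)-\delta}$ for all $\mathbf A$ and $\mathbf Y\succeq0$.

*Proof:* See Appendix D.

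## VI. CONCLUSION

Under ETH, the slope at zero decides whether an admissible penalty permits a constant-factor approximation of the positive definite estimator. For the $\ell_q$ penalties the loss is polynomial, and its exponent is determined exactly in the sketched problem. It remains open to close the gap between $1/6$ and $1/5$ for $\ell_0$ without sketching, and to prove the lower bound of Theorem 3 under independent sampling.

## APPENDIX A

Put $\phi_r(x)=\frac12(x-r)^2+g(|x|)$.

**Lemma 1.** If $|r|\le1$, then $r^2\le8\phi_r(x)$ and $|x|\le4\phi_r(x)$. If $|r|\ge1$, then $1\le g(|r|)\le8\phi_r(x)$ and $|x-r|\le5\phi_r(x)$.

**Proof of Lemma 1:** By concavity, $g$ is subadditive, $g(t)\ge t$ on $[0,1]$, and $g(t)\le t$ on $[1,\infty)$. According as $|x|\ge|r|/2$ or not, we have $\phi_r(x)\ge g(|r|)/2$ or $\phi_r(x)\ge r^2/8$. This gives the first claim in each case.

Let $|r|\le1$. If $|x|\le2$, then $g(|x|)\ge|x|/2$. Otherwise $(x-r)^2\ge|x|/2$. Finally, if $|r|\ge1$, then $|x-r|\le\frac12+\frac12(x-r)^2\le5\phi_r(x)$. ∎

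**Proof of Theorem 1:** Apply Lemma 1 to an optimal solution. It shows that
$$|V|\le\sum_{\text{large}}g(|R_{ij}|)\le8F^*,$$
that the output outside $V\times V$ costs $O(F^*)$, and that the minimum of (2) is at most $5F^*$. In particular, $\sum_i m_i\le5F^*$.

At a large position, $g(|x|)\le2g(|r|)+(x-r)^2$. Hence these positions contribute $O(F^*)$ to the penalty. If the slope is finite, the small positions of $\tilde{\mathbf X}$ contribute at most $5g'(0+)F^*$. This proves the last assertion.

Write $\rho=\rho(L)$. We have $g(t)\le\rho t$ for $t\ge1/L$, and $g(t)\le\rho(1/L+t)$ for all $t$. Thus the small positions of a row that is not light cost at most $\rho(d/L+m_i)\le2\rho m_i$. A small position between two light rows has expected penalty at most $\rho|\tilde X_{ij}|$. The expected total penalty is therefore $O(\rho F^*)$.

The variances in row $i$ of $\mathbf W$ sum to at most $v_i$, so $E\|\mathbf W\|_F^2\le5F^*$. The matrix $\boldsymbol\Delta^{-1/2}\mathbf W\boldsymbol\Delta^{-1/2}$ has row variance sums at most $1$ and entries bounded by $1/(L\beta)\le d^{-1/4}$.

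We use the following bound [15, Remark 3.13]. A symmetric matrix of order at most $d$, with independent centered entries bounded by $\sigma_*$ and row variance sums at most $1$, has norm above $C+t$ with probability at most $d\exp(-t^2/(C\sigma_*^2))$. Hence the norm in (3) is $O(1)$ with probability at least $0.9$. Since $v_i\le d/L^2$ and $d/L^3\le\beta^4$,
$$\|\boldsymbol\Delta\|_F^2\le2|V|\beta^2+\frac{2}{\beta^2}\cdot\frac d{L^2}\cdot\frac{5F^*}{L}\le26\beta^2F^*.$$
Markov's inequality now gives (4) for the covariance program.

For the correlation program, return to the original scale. The output is $\varepsilon\mathbf I+\mathbf S(\hat{\mathbf X}-\varepsilon\mathbf I)\mathbf S$, where $\mathbf S$ is diagonal and $S_{ii}^2=(1-\varepsilon)/(1-\varepsilon+D_{ii})$. This matrix is feasible. Because $0\le1-S_{ii}\le D_{ii}$, its penalty is no larger, and its distance to $\mathbf R$ is at most
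$$\|\hat{\mathbf X}-\mathbf R\|_F+2\|\mathbf R-\varepsilon\mathbf I\|_2\|\mathbf D\|_F.\qquad∎$$

## APPENDIX B

This appendix constructs the hard linear systems. Let $N,Q,\kappa,K,h$ be positive integers with $h\le\kappa$. A *gap system* for a 3-CNF formula is a matrix $\mathbf C\in\mathbb Z^{N\times N}$, with absolute row and column sums at most $Q-h$, that has two properties.

- If the formula is satisfiable, some nonnegative integer vector satisfies $x_1=1$, $\mathbf C\mathbf x=0$ and $\|\mathbf x\|_2^2\le\kappa$.
- Otherwise, every real vector with $x_1=1$ satisfies $\Psi_{1/K}(\mathbf x)+\|\mathbf C\mathbf x\|_1\ge h$.

In the second case, scaling and the inequality $\Psi_{t\theta}\ge t\Psi_\theta$ for $t\le1$ give
$$\Psi_{\theta/K}(\mathbf x)+\|\mathbf C\mathbf x\|_1\ge h\min(|x_1|,\theta)\quad\text{for all }\mathbf x\text{ and }\theta>0.\tag{7}$$

The construction draws on signed local assignments [16], fingerprinting [17], subspace designs [18], the product construction of [7] and the expander argument of [20]. Entropy inequalities for subspace designs, related to the one in Lemma 2, appear in [19]. We prove everything that we use.

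**Lemma 2.** Fix integers $B,K\ge2$ and $0<\eta<1$. Fix $M\ge C_0B\eta^{-1}\log^2K$, where $C_0$ is an absolute constant. Let $H_1,\dots,H_M$ be independent uniform matrices in $\mathbb F_2^{(n/B)\times n}$, where $B$ divides $n$. With probability $1-o(1)$ as $n\to\infty$, for every $w$ and every $S\subset\mathbb F_2^{n\times w}$ with $|S|\le K$,
$$\frac1M\sum_p|H_pS|\ge(1-\eta)|S|.$$

**Lemma 3.** Fix integers $B\ge3$ and $K\ge2$. For a formula with $v$ variables, a gap system can be constructed with probability $1-o(1)$ in time $2^{O(v/B)}$, with
$$N=2^{\Theta(v/B)},\quad Q=O(N),\quad \kappa=O_B(\log^2K),\quad h\ge\max\{17,\ \kappa/(12B^6)\}.$$
The constants in the exponents are absolute.

**Lemma 4.** Fix $\delta,c\in(0,1)$. For large $v$, a gap system can be constructed with probability $1-o(1)$ in time $2^{cv}$, with $N\to\infty$ and
$$N\le2^{cv},\qquad Q,\kappa\le N^\delta,\qquad N^{1-\delta}\le K\le N,\qquad h=1.$$

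**Proof of Lemma 2:** For a subspace $U$, let $U^p=\{Z\in U:H_pZ=0\}$. We first claim that
$$\sum_p\dim U^p\le2B\dim U\quad\text{whenever }\dim U\le K.\tag{8}$$
There are at most $2^{nr}$ subspaces $U\subset\mathbb F_2^n$ of dimension $r$, and at most $2^{K^2M}$ choices of $M$ subspaces of $U$. If their dimensions sum to more than $2Br$, they lie in the respective kernels with probability at most $2^{-2nr}$. A union bound proves (8) for vectors.

For a space $U$ of matrices, let $U_j$ consist of the $j$th columns of those members whose earlier columns vanish. Then $\dim U=\sum_j\dim U_j$ and $\dim U^p\le\sum_j\dim (U_j)^p$. So (8) holds for matrices too.

Let $\mathcal H$ denote entropy in bits. Let $f(r)$ be the supremum of $M^{-1}\sum_p\mathcal H(Z\mid H_pZ)$ over random matrices $Z$ that take at most $K$ values, all in a coset of some $r$-dimensional space $U$. Then $f(0)=0$. Put
$$c_*=\max_{1\le r\le K}f(r)/\ln(1+r).$$

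Draw $p_1,\dots,p_T$ independently and uniformly, where $T=\lfloor M/(4B)\rfloor$. Set $V_j=U^{p_1}+\dots+U^{p_j}$ and $V_0=\{0\}$. By (8), $E\dim V_j\le r/2$. Since $H_{p_j}Z$ determines $Z\bmod V_j$,
$$\mathcal H(Z\mid H_{p_j}Z)\le\mathcal H(Z\bmod V_{j-1}\mid Z\bmod V_j)+\mathcal H(Z\mid Z\bmod V_{j-1},H_{p_j}Z).$$
Summed over $j$, the first terms on the right telescope to at most $\log_2K$. The second term, averaged over $p_j$, is at most $c_*\ln(1+\dim V_{j-1})$. Jensen's inequality gives
$$f(r)\le\frac{\log_2K}{T}+c_*\ln(1+r/2).$$
For $r\ge1$ we have $\ln(1+r)-\ln(1+r/2)\ge1/4$. Therefore $c_*\le4\log_2K/T$.

Finally, let $Z$ be uniform on $S$. Then $\mathcal H(Z\mid H_pZ)$ is at least the probability that the fiber of $Z$ in $S$ has two or more points. This probability is at least $1-|H_pS|/|S|$. The choice of $M$ ensures $c_*\ln(1+K)\le\eta$. ∎

**Proof of Lemma 3:** Let $n$ be the least multiple of $B$ with $Bn^2\ge v$. Arrange the variables in blocks $z_1,\dots,z_B\in\mathbb F_2^{n\times n}$. Let $I$ range over the $J=\binom B3$ triples of blocks. An assignment $\zeta=(\zeta_i)_{i\in I}$ is *legal* if it satisfies every clause whose variables lie in these blocks.

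Put $\eta=1/(70J^2)$. Take the matrices of Lemma 2 with $\eta/2$ in place of $\eta$, where $M=O_B(\log^2K)$ is a multiple of $140J$ and $h=M/(140J)\ge17$.

*The system.* Besides $x_1$, the unknowns are the following signed measures.

- For each $(p,I)$, a measure $\mu_{p,I}$ on pairs $(\alpha,\zeta)$. Here $\zeta$ is legal, $\alpha$ is a $B$-tuple of $(n/B)\times n$ matrices, and $\alpha_i=H_p\zeta_i$ for $i\in I$.
- For each $(p',I)$, a measure $\nu_{p',I}$ on pairs $(\beta,\zeta)$. Here $\zeta$ is legal, $\beta$ is a $B$-tuple of $n\times(n/B)$ matrices, and $\beta_i=\zeta_iH_{p'}^T$ for $i\in I$.

Matrices act on tuples componentwise. We impose three families of equations.

(a) Each $\mu_{p,I}$ has total mass $x_1$.

(b) For all $p,p',I$, the image of $\mu_{p,I}$ under $\pi(\alpha,\zeta)=(\alpha H_{p'}^T,\zeta)$ equals the image of $\nu_{p',I}$ under $\pi'(\beta,\zeta)=(H_p\beta,\zeta)$.

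(c) For all $p,I,I'$, the measures $\mu_{p,I}$ and $\mu_{p,I'}$ have the same image under $(\alpha,\zeta)\mapsto(\alpha,\zeta_{I\cap I'})$.

There are $O_{B,K}(2^{4n^2})$ unknowns and equations, and we pad to a square system of this order. A satisfying assignment $z$ gives a solution with unit masses at $(H_pz,z_I)$ and $(zH_{p'}^T,z_I)$. Thus we may take $\kappa=2MJ+1$, and $h\ge\kappa/(420J^2)\ge\kappa/(12B^6)$.

*Truncation.* Suppose that the formula is unsatisfiable and $x_1=1$. Put $Z=\Psi_{1/K}(\mathbf x)+\|\mathbf C\mathbf x\|_1$. We must show $Z\ge h$, so we may assume $Z\le M/2$.

Retain those $p$ for which $\Psi_{1/K}(\mu_{p,I})\le1$ for all $I$, and likewise those $p'$ for $\nu_{p',I}$. At least half of the indices of each kind are retained. Delete all entries smaller than $1/K$ in absolute value from the retained measures. Each of them now has at most $K$ atoms, and its deleted mass is at most its original $\Psi_{1/K}$ value.

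All averages below are over retained indices and over triples. After truncation, the average $\ell_1$ discrepancy in each of (a), (b) and (c) is at most
$$D=4Z/(MJ).$$
Let $S$ and $S'$ be the averages of $\|\mu_{p,I}\|_1$ and $\|\nu_{p',I}\|_1$.

*The tuple $\alpha$ nearly determines $\zeta$.* For a signed measure $\mu$ and a map $\varphi$, define
$$\operatorname{top}(\mu,\varphi)=\sum_u\max_{\varphi(w)=u}|\mu(w)|,\qquad \operatorname{col}(\mu,\varphi)=\|\mu\|_1-\operatorname{top}(\mu,\varphi).$$
With $S_t=\{w:|\mu(w)|>t\}$, we have
$$\operatorname{col}(\mu,\varphi)=\int_0^\infty\big(|S_t|-|\varphi(S_t)|\big)\,dt.\tag{9}$$

Fix $p,p',I$. Write $\mu,\nu$ for the two measures in (b), and $y,y'$ for their images. Let $\chi(f,\zeta)=(f,H_p\zeta)$, and put
$$c_1=\operatorname{col}(\mu,\pi),\qquad c_2=\operatorname{col}(\nu,\chi\circ\pi').$$
The measure $\nu$ does not depend on $p$, and $\chi\circ\pi'$ is left multiplication by $H_p$. The measure $\mu$ does not depend on $p'$, and $\pi$ refines right multiplication by $H_{p'}^T$. By Lemma 2 and (9), the averages of $c_1$ and $c_2$ are at most $\eta S$ and $\eta S'$.

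The triangle inequality within fibers gives
$$\|y\|_1\ge\|\mu\|_1-2c_1,\qquad \operatorname{top}(y',\chi)\ge\|\nu\|_1-2c_2,\qquad \operatorname{top}(y,\chi)\le\operatorname{top}(\mu,\chi\circ\pi)+c_1.\tag{10}$$
Since $H_p\zeta_i=\alpha_i$, the map $\chi\circ\pi$ depends only on $\alpha$. Hence $\operatorname{top}(\mu,\chi\circ\pi)\le\operatorname{top}(\mu,\alpha)$, where $\alpha$ also denotes the projection. The function $\operatorname{top}(\cdot,\chi)$ is 1-Lipschitz in $\ell_1$, and $\|\nu\|_1\ge\|y'\|_1$. Combining these facts with (10) yields
$$\operatorname{col}(\mu,\alpha)\le3c_1+2c_2+2\|y-y'\|_1.$$
The middle inequality of (10) also gives $(1-2\eta)S'\le S+D$. Consequently the average $\bar c$ of $\operatorname{col}(\mu_{p,I},\alpha)$ satisfies
$$\bar c\le7\eta S+3D.\tag{11}$$

*Gluing.* Fix $p$. In each $\mu_{p,I}$, keep only one heaviest atom above each $\alpha$. Let $w_I(\alpha)$ be its weight, with value zero if there is none, and put $w^*(\alpha)=\max_I|w_I(\alpha)|$.

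The resulting discrepancies in (c) at $\alpha$, summed over $I,I'$, are at least $w^*(\alpha)/2$. Otherwise every $|w_I(\alpha)|$ would exceed $w^*(\alpha)/2$, and the corresponding legal assignments would agree on all overlaps. They would then form a satisfying assignment.

Summing over $\alpha$ and averaging over $p$ gives
$$S-\bar c\le2J^2(D+2\bar c).$$
With (11), this implies $S\le17J^2D+35J^2\eta S$, so $S\le34J^2D$. By (a), $1\le S+D\le35J^2D=140JZ/M$. Thus $Z\ge h$. ∎

**Proof of Lemma 4:** Take a system $\mathbf C_0$ from Lemma 3, with parameters $N_0,\kappa_0,K_0$ and with $B$ large in terms of $\delta$ and $c$. Since $\kappa_0=O_B(\log^2K_0)$, we can choose the constant $K_0$ so that $(16\kappa_0)^2\le K_0^\delta$. Let $T$ be least such that $K=K_0^T\ge N_0^{3/\delta}$, and put $m=N_0K$.

Give each of $mN_0$ left vertices 16 independent uniform neighbors among $m$ right vertices. Let $\boldsymbol\Phi$ be the $m\times mN_0$ adjacency matrix, with multiplicities. The probability that some set of $u\le K$ left vertices has fewer than $12u$ neighbors is at most
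$$\sum_{u=1}^{K}\binom{mN_0}{u}2^{16u}\Big(\frac{16u}m\Big)^{4u}\le\sum_{u\ge1}\big(2^{34}N_0^{-2}\big)^u=o(1).$$
By a Chernoff bound, all right degrees are at most $32N_0$ with probability $1-o(1)$. Assume that both properties hold.

Let $\mathbf y$ have at most $K$ nonzero entries. At each right vertex, apply subadditivity of $\min(|\cdot|,\theta)$, keeping the largest summand and subtracting the others. With $S_t=\{j:|y_j|>t\}$ and $\Gamma$ denoting the neighborhood, we obtain
$$\Psi_\theta(\boldsymbol\Phi\mathbf y)\ge\int_0^\theta\big(2|\Gamma(S_t)|-16|S_t|\big)\,dt\ge\Psi_\theta(\mathbf y).\tag{12}$$

The new unknowns are $\mathbf y^t=(\mathbf y^t_1,\dots,\mathbf y^t_m)$ for $1\le t\le T$, with $\mathbf y_j^t\in\mathbb R^{N_0}$. The distinguished coordinate is $(\mathbf y^1_1)_1$. The equations are
$$\mathbf C_0\mathbf y^t_j=0\quad(t\le T),\qquad(\mathbf y^{t+1}_j)_1=(\boldsymbol\Phi\mathbf y^t)_j\quad(t<T).$$
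After padding, $K\le N\le2TN_0^2K\le K^{1+\delta}$, and $Q=O(N_0)\le N^\delta$. The size and the construction time are $2^{O(v/(B\delta))}$.

If $\mathbf x$ is the sparse solution of the original system, set $\mathbf y^1=(\mathbf x,0,\dots,0)$ and $\mathbf y_j^{t+1}=(\boldsymbol\Phi\mathbf y^t)_j\mathbf x$. The total $\ell_1$ norm is at most $(16\kappa_0)^T$. So we may take $\kappa=(16\kappa_0)^{2T}\le N^\delta$.

Now let the formula be unsatisfiable and $(\mathbf y^1_1)_1=1$. Put $\psi_t=\Psi_{1/K}(\mathbf y^t)$, and let $r_t$ be the $\ell_1$ residual of the equations whose highest level is $t$. Suppose that $\sum_t(\psi_t+r_t)<1$. Then $\mathbf y^t$ has at most $K$ entries of magnitude at least $1/K$, and its other entries have total mass at most $\psi_t$. By (12),
$$\Psi_\theta(\boldsymbol\Phi\mathbf y^t)\ge\Psi_\theta(\mathbf y^t)-17\psi_t.$$
Let $u_t=\Psi_{K_0^{-t}}(\mathbf y^t)$. Applying (7) to each block gives
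$$u_1\ge17-r_1,\qquad u_{t+1}\ge u_t-17\psi_t-r_{t+1}.$$
Since $u_T=\psi_T$, it follows that $17\le17\sum_t(\psi_t+r_t)$, a contradiction. ∎

## APPENDIX C

We embed a gap system in a covariance matrix. Put
$$\bar{\mathbf C}=\begin{bmatrix}h\mathbf e_1^T\\ \mathbf C\end{bmatrix},\qquad\mathbf c=(h,0,\dots,0)^T.$$
Compute the least-norm solution $\mathbf x_0$ of $\bar{\mathbf C}\mathbf x=\mathbf c$. If it does not exist, or if $\|\mathbf x_0\|_2^2>\kappa$, the formula is unsatisfiable and the reduction stops.

Let $a,b,\omega,\Lambda$ be positive integers, where $b\ge a$ is a power of two. Let $(\sigma_{ir})$ consist of $a$ rows of a Hadamard matrix of order $b$. For any $\mathbf y$ with $\bar{\mathbf C}\mathbf y=\mathbf c$ and $\|\mathbf y\|_2^2\le\kappa$, define *leaves*, *checks* and *hubs* by
$$\mathbf v_r\sim\mathcal N(0,\Lambda\mathbf I_N),\qquad\mathbf u_r=\omega\bar{\mathbf C}\mathbf v_r,\qquad w_i=\frac1\Lambda\sum_{r=1}^b\sigma_{ir}\mathbf y^T\mathbf v_r+\xi_i,$$
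for $r\le b$ and $i\le a$. The $\mathbf v_r$ and $\xi_i$ are independent, and $\xi_i$ has variance $b(\kappa-\|\mathbf y\|_2^2)/\Lambda$.

Let $\boldsymbol\Sigma_{\mathbf y}$ be the joint covariance matrix plus the identity. Its order is $d_0=a+b(2N+1)$, and it has the following blocks.

- The hub block is $(1+b\kappa/\Lambda)\mathbf I$.
- The hub–check blocks are $\sigma_{ir}\omega\mathbf c$.
- The hub–leaf blocks are $\sigma_{ir}\mathbf y$. These are the only blocks that depend on $\mathbf y$.
- Each group $(\mathbf v_r,\mathbf u_r)$ has at most $3NQ^2$ nonzero off-diagonal entries, all integers of magnitude at most $\Lambda\omega^2Q^2$. Distinct groups are uncorrelated.

The input is $\mathbf R=\boldsymbol\Sigma_{\mathbf x_0}\succeq\mathbf I$. In the satisfiable case, let $\mathbf x$ be the sparse solution. Since $\mathbf x-\mathbf x_0$ is orthogonal to $\mathbf x_0$,
$$\|\mathbf x-\mathbf x_0\|_2^2\le\kappa,\qquad\|\boldsymbol\Sigma_{\mathbf x}-\mathbf R\|_F^2\le2ab\kappa.\tag{13}$$

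**Lemma 5.** Suppose that the formula is unsatisfiable and $\mathbf X\succeq0$. Let $\mathbf x_{ir}$ be the hub–leaf blocks of $\mathbf X$, and put $\psi=\sum_{i,r}\Psi_{1/K}(\mathbf x_{ir})$. Let $E_1$ be the $\ell_1$ norm of the off-diagonal entries of $\mathbf X-\mathbf R$ outside those blocks and their transposes. Let $E_2=\|\mathbf X-\mathbf R\|_F$. Then
$$abh\le\psi+\frac{E_1}\omega+Q\sqrt{a\Big(a+\frac{ab\kappa}\Lambda+\sqrt a\,E_2\Big)\big(E_1+\sqrt{d_0}\,E_2+d_0\big)}.\tag{14}$$

**Proof of Lemma 5:** Apply the linear map that keeps the hubs and sends $(\mathbf v_r,\mathbf u_r)$ to $\bar{\mathbf C}\mathbf v_r-\mathbf u_r/\omega$. It transforms $\mathbf X$ into a matrix
$$\begin{bmatrix}\mathbf G&\mathbf W\\\mathbf W^T&\mathbf M\end{bmatrix}\succeq0 .$$
The map has absolute column sums at most $Q$, and $\bar{\mathbf C}\mathbf v_r-\mathbf u_r/\omega=0$ in the model. Therefore
$$\|\mathbf M\|_1\le Q^2(E_1+\sqrt{d_0}E_2+d_0),\qquad\operatorname{tr}\mathbf G\le a+ab\kappa/\Lambda+\sqrt aE_2 .$$
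Let $\mathbf s_i$ be the sign vector of the $i$th row $\mathbf W_i$. Positive semidefiniteness gives
$$\|\mathbf W_i\|_1^2\le G_{ii}\,\mathbf s_i^T\mathbf M\mathbf s_i\le G_{ii}\|\mathbf M\|_1.$$
Hence $\|\mathbf W\|_1^2\le a\operatorname{tr}\mathbf G\,\|\mathbf M\|_1$.

The block $(i,r)$ of $\mathbf W$ equals $\bar{\mathbf C}\mathbf x_{ir}-\sigma_{ir}\mathbf c$ minus $\omega^{-1}$ times the corresponding hub–check block of $\mathbf X-\mathbf R$. By (7),
$$\Psi_{1/K}(\mathbf x_{ir})+\|\bar{\mathbf C}\mathbf x_{ir}-\sigma_{ir}\mathbf c\|_1\ge h\min(|(\mathbf x_{ir})_1|,1)+h|(\mathbf x_{ir})_1-\sigma_{ir}|\ge h.$$
Summing over $i$ and $r$ proves (14). ∎

**Proof of Theorem 2:** The algorithm in (i) is given by Theorem 1. For the lower bounds, take $\lambda=\varepsilon=1$ and
$$\omega=\lfloor\rho(K)\rfloor,\qquad\Lambda=100Q^2\kappa^2\omega a,\qquad4\omega\Lambda^2\le b<8\omega\Lambda^2 .$$
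We require
$$a\ge NQ^2\,g(\kappa\Lambda\omega^2Q^2).\tag{15}$$
By the growth condition, (15) holds with
$$a=\Big\lceil C_g\big(NQ^2(Q^4\kappa^3\omega^3)^\gamma\big)^{1/(1-\gamma)}\Big\rceil\tag{16}$$
for a constant $C_g$. Note that $a\ge N$ and $d_0\le4bN\le4ab$.

*Satisfiable case.* The entries of $\mathbf x$ are integers, so $\sum_jg(x_j)\le\kappa$. By (13) and (15),
$$F(\boldsymbol\Sigma_{\mathbf x})\le ab\kappa+2ab\big(\kappa+g(\omega h)\big)+3ab\le8ab\kappa\,g(\omega).\tag{17}$$

*Unsatisfiable case.* We claim that
$$F(\mathbf X)>abh\omega/12\quad\text{for every }\mathbf X\succeq0.\tag{18}$$
Suppose instead that $f=F(\mathbf X)\le abh\omega/12$. Concavity gives $g(t)\ge\omega\min(t,1/K)$, so $\psi\le f/\omega$. The entries of $\mathbf R$ involved in $E_1$ are integers, so Lemma 1 gives $E_1\le5f$. Also $E_2^2\le2f$. Thus the first two terms on the right of (14) sum to at most $abh/2$. Moreover,
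$$E_1+\sqrt{d_0}E_2+d_0\le6f+\tfrac32d_0\le7ab\kappa\omega,$$
$$a+\frac{ab\kappa}{\Lambda}+\sqrt aE_2\le ab\Big(2\sqrt{\frac{\kappa\omega}b}+\frac\kappa\Lambda\Big)\le\frac{2ab\kappa}\Lambda .$$
The last term of (14) is therefore at most $\sqrt{0.14}\,ab<abh/2$. This contradiction proves (18).

The ratio of (18) to (17) is
$$\frac{h\,\omega}{96\,\kappa\,g(\omega)}.\tag{19}$$

*Passing to correlations.* We have $\|\mathbf R\|_2\le1+b\kappa/\Lambda+\Lambda(1+\omega^2Q^2)$. Choose an integer $\tau$ with $\|\mathbf R\|_2\le\tau^2=O(\kappa\Lambda\omega^2Q^2)$. Choose a rational diagonal matrix $0\preceq\mathbf S\preceq\mathbf I$ such that
$$\mathbf D_0=\tau^2(\mathbf I-\mathbf S^2)-\operatorname{diag}(\mathbf R)$$
lies between $0$ and $\mathbf I$. For $\mathbf X$ with the same diagonal as $\mathbf R$, put
$$\mathbf X^+=\begin{bmatrix}\mathbf X+\tau^2\mathbf I-\operatorname{diag}(\mathbf R)&\tau^2\mathbf S\\\tau^2\mathbf S&\tau^2\mathbf I\end{bmatrix}.$$
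This matrix has constant diagonal $\tau^2$ and Schur complement $\mathbf X+\mathbf D_0$. Hence $\mathbf X\succeq\mathbf I$ implies $\mathbf X^+\succeq\mathbf I/4$. Also $\|\mathbf R^+\|_2\le3\tau^2$.

Let $F^+$ be the objective for $\mathbf R^+$. By (15),
$$F^+(\boldsymbol\Sigma_{\mathbf x}^+)\le F(\boldsymbol\Sigma_{\mathbf x})+2d_0g(\tau^2)=F(\boldsymbol\Sigma_{\mathbf x})+O(ab).$$
Conversely, let $\mathbf P=[\mathbf I,-\mathbf S]$, so that $\mathbf P\mathbf R^+\mathbf P^T=\mathbf R+\mathbf D_0$. For any $\mathbf X'\succeq0$, subadditivity of $g$ and $\|\mathbf P\|_2^2\le2$ give
$$F(\mathbf P\mathbf X'\mathbf P^T)\le8F^+(\mathbf X')+d_0.$$
For $\omega\ge100$, the gap (19) is therefore preserved up to an absolute constant. Dividing by $\tau^2$ yields a correlation program of order $2d_0$, with $\lambda=\tau^{-2}$ and $\varepsilon=\tau^{-2}/4$.

*Part (i).* Let $g'(0+)=\infty$, and suppose that an algorithm with constant factor exists. Use Lemma 3. By (16), the instance has size $2^{O_g(v/B)}$. Fix $B$ so large that constructing it and running the algorithm takes less time than ETH allows. Since $h/\kappa\ge1/(12B^6)$, the gap (19) is at least a constant times $\omega^{1-\gamma}$. This tends to infinity with $K$. For a large constant $K$, the objective value of the output therefore decides satisfiability. Repetition reduces the error probability, contradicting ETH.

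*Part (ii).* Use Lemma 4 with a small parameter $\delta_0$, and take $\gamma=q$. Up to factors $N^{O_q(\delta_0)}$,
$$\omega=N^{1-q},\qquad a=N^{3q+1/(1-q)},\qquad d_0=N\omega^3a^2=N^{4+3q+2/(1-q)},$$
and the gap (19) is $N^{(1-q)^2}$. As $\delta_0\to0$, its exponent with respect to the dimension tends to
$$\frac{(1-q)^3}{6-q-3q^2}\ge\frac{(1-q)^3}6 .$$
The instance size is polynomial in $N\le2^{cv}$, and $c$ is arbitrarily small. An algorithm with the stated factor would thus contradict ETH. ∎

**Proof of Theorem 3:** (i) Set to zero the off-diagonal entries of $\mathbf R$ of magnitude at most $\lambda$. The result differs from $\boldsymbol\Sigma^0$ in at most $2d$ entries, by at most $2\lambda$ in each. For this input, with the $\ell_0$ penalty and $\varepsilon=\lambda$, the feasible matrix $\boldsymbol\Sigma^0+\lambda\mathbf I$ shows that $F^*=O(\lambda^2d)$. Now apply (4) with $L=d^\ell$.

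(ii) Choose $\ell'>\ell$ with $2\ell'+e<1/2$, and use Lemma 4 with a small parameter $\delta_0$. Put $a=NQ^2$. Choose a power of two $b$ such that $d=8ab\kappa$ is within a factor two of $N^{1/\ell'}$. Then $b\ge a$. Take $\omega=\Lambda=d^2$, and pad the matrices to order $d$ with an identity block.

In the satisfiable case, $\boldsymbol\Sigma^0=\boldsymbol\Sigma_{\mathbf x}$ has at most $2ab(\kappa+1)+3ab\le d$ nonzero off-diagonal entries. By (13), condition (5) holds with $\lambda=\kappa$. The supposed algorithm therefore finds a matrix satisfying
$$\mathbf X\succeq0,\qquad\mathbf X\text{ has }O(d^{1+\ell})\text{ nonzero entries},\qquad\|\mathbf X-\mathbf R\|_F=O(\kappa d^{(1+e)/2}).\tag{20}$$
These conditions can be checked in polynomial time.

Suppose that (20) holds for an unsatisfiable formula. Apply Lemma 5 to the unpadded principal submatrix. We have $\psi=O(d^{1+\ell}/K)$. Outside the hub–leaf blocks $\mathbf R$ has $O(d)$ nonzero entries, so Cauchy–Schwarz gives $E_1=O(\kappa d^{1+(\ell+e)/2})$.

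Up to factors $d^{O(\delta_0)}$, the left side of (14) is $d$, while the three terms on the right are at most
$$d^{1+\ell-\ell'},\qquad1,\qquad d^{(3/2+2\ell'+e)/2}.$$
All three exponents are less than one, which is a contradiction for small $\delta_0$. So checking (20) decides satisfiability. Taking $c$ small in Lemma 4 contradicts ETH. ∎

## APPENDIX D

**Proof of Theorem 4:** Minimize the quadratic loss over the feasible set subject to $\sum_{i\ne j}|X_{ij}|\le t$. Do this for $t=0$ and for $t$ on a geometric grid of ratio two, and return the solution of least objective value. Polynomially many grid points cover the range from the numerical tolerance to the largest feasible value.

Let $\mathbf X^*$ be optimal, and put $t^*=\sum_{i\ne j}|X^*_{ij}|$. The case $t^*=0$ is immediate. Otherwise take $t\in[t^*,2t^*]$. The corresponding solution has no larger loss than $\mathbf X^*$. By Hölder's inequality and subadditivity,
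$$\sum_{i\ne j}|X_{ij}|^q\le d^{2(1-q)}t^q\le2d^{2(1-q)}\sum_{i\ne j}|X^*_{ij}|^q .$$
This proves the upper bound.

For the lower bound, take a system from Lemma 4 with a small parameter $\delta_0$. Set $\lambda=\varepsilon=1$, take the radius to be $N^2$, and let
$$\mathbf A=\begin{bmatrix}N^8\mathbf C\\N^2\mathbf e_1^T\\N^{-2}\mathbf I_N\end{bmatrix},\qquad\mathbf Y=\mathbf A\mathbf A^T+N^4\mathbf e_{N+1}\mathbf e_{N+1}^T .$$
Appending zero columns to $\mathbf A$ gives $m<d=2N+2$ and does not affect the bounds below. Write $\mathbf X=\mathbf I+\mathbf Z$. In the satisfiable case, $\mathbf Z=\mathbf x\mathbf x^T$ has objective value $O(\kappa^2)$.

In the unsatisfiable case, suppose that the objective is at most $N^2/2$. Two blocks of the residual then give $|Z_{11}-1|\le N^{-3}$ and $\|\mathbf C\mathbf Z\|_F\le N^{-5}$. Hence every column satisfies $\|\mathbf C\mathbf z_j\|_1\le N^{-4}$.

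By (7) with $\theta=1$, we have $\Psi_{1/K}(\mathbf z_1)\ge1/2$. Next apply (7) with $\theta=1/K$ to every column, and use the symmetry of $\mathbf Z$:
$$\sum_j\Psi_{1/K^2}(\mathbf z_j)\ge\sum_j\min(|Z_{1j}|,1/K)-N^{-3}\ge\tfrac12-N^{-3}.$$
The diagonal contributes at most $N/K^2=o(1)$ to the left side. Since $|t|^q\ge K^{2(1-q)}\min(|t|,K^{-2})$, the penalty is at least $K^{2(1-q)}/4$.

Thus the optimal value is at least $K^{2(1-q)}/4$ whenever the formula is unsatisfiable. The gap is $d^{2(1-q)-O(\delta_0)}$, and ETH gives the lower bound. ∎
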